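# The Fourier Bound for Optimal Matching Is Sharp up to a Constant on Every Compact Abelian Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier method of Bobkov–Ledoux and Feng bounds the expected Wasserstein-1 distance between the Haar measure and its empirical measure. We prove that this bound, with its two parameters optimized, is sharp up to a universal constant. This holds on every compact abelian group with a translation-invariant metric, for every number $N$ of independent samples. In particular, the expected distance is $O(N^{-1/2})$ exactly when every Lipschitz function has an absolutely convergent Fourier series. On the Boolean cube, we also construct pairwise independent samples that asymptotically attain Feng's constant $\sqrt2/2$.

## 1. Introduction

Let $G\ne\{0\}$ be a compact abelian group whose topology is induced by a translation-invariant metric $d$. Write $|h|=d(h,0)$, and let $\mu$ be the Haar probability measure. For random points $X_1,\dots,X_N$, each with law $\mu$, set
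$$\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i},\qquad w_N=\mathbb E[\mathsf W_1(\mu_N,\mu)].$$
The optimal matching problem asks for the size of $w_N$.

For independent points on the two-dimensional torus, the AKT theorem [AKT84] gives $w_N\asymp\sqrt{\log N/N}$. Exact constants in two dimensions are studied in [AST19] and [AGGT26]. Bobkov and Ledoux [BL21] found a short Fourier proof of the upper bound, and Borda [Bor21] proved a related smoothing inequality on compact Lie groups. In general metric spaces, covering numbers give upper and lower bounds [Dud69, WB19], but these need not agree up to constants.

Feng [Fen25] brought the Fourier method to the Boolean cube $\mathbb B=\{-1,1\}^n$ and suggested its use on other groups. The lower bounds in that paper come from separate arguments, based on volume and total variation. We ask how much the Fourier method can lose.

The method has two parameters. The first is a probability measure $\kappa$, used to smooth $\mu_N$. The second is a weight on the group $\Gamma$ of characters. We call $\lambda:\Gamma\to[0,\infty)$ *admissible* if, for some finite positive measure $\pi$ on $G$,
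$$\lambda(\chi)=\int|1-\chi(h)|^2\,d\pi(h),\qquad \int|h|^2\,d\pi(h)\le1. \tag{1}$$
Write $\Gamma^*=\Gamma\setminus\{1\}$ and $\hat\kappa(\chi)=\int\chi\,d\kappa$. With the convention $0/0=0$, the best bound that the method provides is
$$\Phi_N=\inf_{\kappa,\ \lambda\text{ admissible}}\left\{\int|h|\,d\kappa(h)+\Bigg(\frac1N\sum_{\chi\in\Gamma^*}\frac{|\hat\kappa(\chi)|^2}{\lambda(\chi)}\Bigg)^{1/2}\right\}. \tag{2}$$
On $\mathbb B$, taking $\kappa$ to be the $\epsilon$-diffusion and $\pi$ uniform on the $n$ coordinate flips gives exactly [Fen25, Lemma 2.1].

We need two more quantities:
$$r_N=\min\Big\{t\ge0:\mu(|x|\le t)\ge\frac1{2N}\Big\},\qquad B_N=\sup_{f\ 1\text{-Lipschitz}}\ \sup_{S\subseteq\Gamma^*,\,|S|\le N}\ \sum_{\chi\in S}|\hat f(\chi)|.$$
Throughout, $c$ and $C$ are positive universal constants that may change from line to line. They never depend on $G$, $d$ or $N$.

**Theorem 1.1.** *Suppose that $X_1,\dots,X_N$ are independent, or merely 4-wise independent. Then, for every $G$ and $d$ as above and every $N\ge1$,*
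$$c\,\Phi_N\le w_N\le\Phi_N, \tag{3}$$
$$c\Big(r_N+\frac{B_N}{\sqrt N}\Big)\le w_N\le C\Big(r_N+\frac{B_N}{\sqrt N}\Big), \tag{4}$$
$$w_N\ge c\Big(\frac1N\sum_{j=1}^Nr_j^2\Big)^{1/2}. \tag{5}$$
*The upper bound in (3) needs only pairwise independence.*

The main point is the lower bound in (3): no argument can improve the optimized Fourier bound by more than a constant factor. It also shows that pairwise independent samples are never worse than independent ones by more than such a factor. Inequality (5) extends the AKT lower bound to all these groups, since $r_j\asymp j^{-1/2}$ on the two-dimensional torus. Formula (4) leads to the following criterion.

**Corollary 1.2.** *For independent samples, $\sup_N\sqrt N\,w_N$ is comparable, up to universal constants, to $\sup_{f\ 1\text{-Lipschitz}}\sum_{\chi\in\Gamma^*}|\hat f(\chi)|$. Hence $w_N=O(N^{-1/2})$ if and only if every Lipschitz function on $G$ has an absolutely convergent Fourier series.*

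For example, on the circle with metric $|x-y|^\alpha$, this is the condition $\alpha>1/2$ of Bernstein's theorem [Kat04].

On the Boolean cube with $N/2^n\to\infty$, Feng's upper bound is $(\sqrt2/2+o(1))\sqrt{2^n/N}$. No argument that uses only pairwise independence can lower this constant.

**Theorem 1.3.** *Equip $\mathbb B$ with the Hamming distance, and let $N=\ell2^n$ for integers $\ell=\ell(n)\to\infty$. There are pairwise independent uniform points $X_1,\dots,X_N$ for which*
$$\lim_n\sqrt\ell\,w_N=\lim_n\sqrt\ell\,\Phi_N=\frac{\sqrt2}2. \tag{6}$$

To prove (3), we add bumps to a test function scale by scale, omitting a bump wherever the function is already too steep. This scheme comes from the classical matching lower bounds [AKT84, LS89, Tal14]. The difficulty here is that $G$ has no given coordinates or dimension, and the right bumps need not resemble metric balls. We obtain their shapes from an optimal weight $\lambda$, using the optimality condition from the theory of optimal designs [Kie74]. We then show that at most 64 directions matter at each relevant scale. That step adapts standard ideas about Bohr sets and Freiman dimension [TV06].

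Section 2 contains background and the upper bound. We prove (3) in Section 3 and (6) in Section 4. Section 5 proves (4), Corollary 1.2 and (5), and shows that the volumes of balls do not determine $w_N$. Section 6 concludes.

## 2. Preliminary

### 2.1. Wasserstein distance

The distance $\mathsf W_1(\nu_1,\nu_2)$ is the least value of $\int d\,d\gamma$ over couplings $\gamma$ of $\nu_1$ and $\nu_2$. It is a metric, and by duality [Vil09],
$$\mathsf W_1(\nu_1,\nu_2)=\sup_{f\ 1\text{-Lipschitz}}\int f\,d(\nu_1-\nu_2). \tag{7}$$
An open ball of radius $r_N$ has measure at most $1/(2N)$. At least half of the mass of $\mu$ is therefore at distance at least $r_N$ from the sample, so
$$w_N\ge r_N/2. \tag{8}$$

### 2.2. Fourier transform

The characters form an orthonormal basis of $L^2(\mu)$. Write $\hat f(\chi)=\int f\bar\chi\,d\mu$ and $\partial_hf(x)=f(x+h)-f(x)$. Suppose that $\|\partial_hf\|_2\le|h|$ for all $h$, as holds for 1-Lipschitz $f$. For admissible $\lambda$, Parseval's identity gives
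$$\sum_\chi\lambda(\chi)|\hat f(\chi)|^2=\int\|\partial_hf\|_2^2\,d\pi(h)\le1. \tag{9}$$

### 2.3. The upper bound

The following is the argument of [BL21] and [Fen25].

**Lemma 2.1.** *If the points are pairwise independent, then $w_N\le\Phi_N$.*

*Proof.* Fix $\kappa$ and $\lambda$ for which the sum in (2) is finite. Adding an independent point with law $\kappa$ gives $\mathsf W_1(\mu_N,\mu_N*\kappa)\le\int|h|\,d\kappa$. For 1-Lipschitz $f$, (9) and Cauchy–Schwarz show that $\sum|\hat f\hat\kappa|<\infty$ and
$$\int f\,d(\mu_N*\kappa-\mu)=\sum_{\Gamma^*}\hat f\,\hat\kappa\,\hat\mu_N\le\Big(\sum_{\Gamma^*}\frac{|\hat\kappa|^2|\hat\mu_N|^2}{\lambda}\Big)^{1/2}.$$
Now use (7), Jensen's inequality and $\mathbb E|\hat\mu_N(\chi)|^2=1/N$. ∎

### 2.4. Three elementary facts

We take arguments in $(-\pi,\pi]$ and write $\theta_\chi(h)=\arg\chi(h)$. Thus $\frac2\pi|\theta_\chi|\le|1-\chi|\le|\theta_\chi|$.

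**(F1)** If $|\zeta|=1$ and $|\arg\zeta^i|\le\pi/8$ for $1\le i\le m$, then $|\arg\zeta|\le\pi/(8m)$. Indeed, $\arg\zeta^i=i\arg\zeta$ by induction.

In particular, every character is Lipschitz. To see this, choose $\delta>0$ with $|\theta_\chi|\le\pi/8$ on $\{|h|\le\delta\}$, and apply (F1) with $m=\lfloor\delta/|h|\rfloor$.

**(F2)** A bounded set $P$ in a finite-dimensional real space contains a basis of its span in which all elements of $P$ have coordinates in $[-2,2]$. If $P$ is finite, we may take $[-1,1]$. This follows from Cramer's rule, on choosing a basis in $P$ whose determinant is at least half the supremum, or maximal when $P$ is finite.

**(F3)** By Hölder's inequality, $\mathbb E|Y|\ge(\mathbb E|Y|^2)^{3/2}(\mathbb E|Y|^4)^{-1/2}$.

## 3. For general groups

Fix $N$ and write $r=r_N$. Let $\beta$ be the normalized restriction of $\mu$ to $\{|x|\le r\}$. It is symmetric and has density at most $2N$, so $\hat\beta$ is real and $\sum_\chi\hat\beta(\chi)^2\le2N$. Hence the set
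$$\Lambda=\{\chi\in\Gamma^*:\hat\beta(\chi)\ge1/2\}$$
satisfies $|\Lambda|+1\le8N$. If $r=0$, then $\beta=\delta_0$ and $\Lambda=\Gamma^*$.

### 3.1. Choosing the weight

**Lemma 3.1.** *There are a number $A\ge0$ and a function $\lambda$, positive on $\Gamma^*$, such that $\lambda/3$ is admissible and*

*(a)* $A/3\le\sum_{\chi\in\Lambda}1/\lambda(\chi)\le A$;

*(b)* $\sum_{\chi\in\Lambda}|1-\chi(h)|^2/\lambda(\chi)^2\le A|h|^2$ *for all $h\in G$;*

*(c)* $r^2\lambda(\chi)>1$ *for all $\chi\in\Gamma^*\setminus\Lambda$.*

*Proof.* The restrictions of admissible weights to $\Lambda$ form a convex subset of $\mathbb R^\Lambda$. It is bounded because characters are Lipschitz. Let $\lambda_*$ minimize $\sum_\Lambda1/\lambda$ over its closure, and let $A$ be the minimum. Taking $\pi$ proportional to $\mu$ shows that $A<\infty$, so $\lambda_*>0$. If $\Lambda$ is empty, then $A=0$.

For $h\ne0$, the weight $\lambda_h(\chi)=|1-\chi(h)|^2/|h|^2$ is admissible. Differentiating along the segment from $\lambda_*$ to $\lambda_h$ gives
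$$\sum_\Lambda\frac{\lambda_*-\lambda_h}{\lambda_*^2}\ge0,$$
which is (b) for $\lambda_*$.

Choose an admissible $\lambda'$ with $2\lambda'\ge\lambda_*$ on $\Lambda$. Put $\lambda''=2(1-\hat\beta)/r^2$, which is admissible with $\pi=\beta/r^2$. If $r=0$, put $\lambda''=0$ instead. Set $\lambda=2\lambda'+\lambda''$.

Since $\lambda\ge\lambda_*$ on $\Lambda$, we have (b) and the upper bound in (a). Since $\lambda/3$ is admissible, we have the lower bound in (a). Finally, $\lambda\ge\lambda''$ gives (c). ∎

By (a) and (c),
$$\sum_{\Gamma^*}\frac{\hat\beta^2}{\lambda}\le A+2Nr^2,\qquad\text{and hence}\qquad\Phi_N\le r+\sqrt{3A/N+6r^2}. \tag{10}$$
In view of (8), the lower bound in (3) will follow from
$$A\le CNw_N^2. \tag{11}$$
If $A\le C_0Nr^2$ for a universal constant $C_0$, then (8) already gives (11). For the rest of this section we assume $A>C_0Nr^2$, with $C_0$ chosen in the next lemma.

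### 3.2. Choosing the scales

By (1) and Minkowski's inequality, $\sqrt{\lambda(\chi\psi)}\le\sqrt{\lambda(\chi)}+\sqrt{\lambda(\psi)}$. Also $\lambda(\bar\chi)=\lambda(\chi)$. For $k\in\mathbb Z$, define
$$S_k=\{\chi\in\Gamma:\sqrt{\lambda(\chi)}\le2^k\},\qquad n_k=|S_k|.$$
The set $I=\{k:n_k\ge2,\ 2^kr\le1\}$ is an interval of integers. For $k\in I$, Lemma 3.1(c) gives $S_k\subseteq\Lambda\cup\{1\}$, so $n_k\le8N$. Call $k\in I$ *regular* if
$$n_j\le8^{j-k}n_k\qquad\text{for all }j\in I\text{ with }j\ge k.$$

**Lemma 3.2.** *If $C_0$ is large enough, there is a finite set $J$ of regular indices, all congruent modulo 5, such that $k+20\in I$ for every $k\in J$ and*
$$\sum_{k\in J}4^{-k}n_k\ge A/500. \tag{12}$$

*Proof.* Put $b_k=4^{-k}n_k$. Let $\chi\in\Lambda$, and choose $k$ with $4^{k-1}<\lambda(\chi)\le4^k$. Either $k\in I$ or $1/\lambda(\chi)<4r^2$. Therefore
$$A/3\le4\sum_{k\in I}b_k+32Nr^2.$$

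Given $i\in I$, choose $k\ge i$ in $I$ maximizing $8^{-k}n_k$. Then $k$ is regular and $b_i\le2^{i-k}b_k$. So the regular indices carry at least half of $\sum_Ib_k$.

At most 20 indices $k\in I$ have $k+20\notin I$, and each of them has $b_k\le8\cdot4^{20}Nr^2$. For large $C_0$, the remaining regular indices carry at least $A/48$. Pass to the best residue class and then to a finite subset. ∎

For $k\in J$, define
$$p_k(h)=\Big(\frac{64}{n_k}\sum_{\chi\in S_{k+1}}|1-\chi(h)|^2\Big)^{1/2},\qquad U_k=\{p_k\le1\},\qquad a_k=4^{-k}\sqrt{n_k}.$$
Each $p_k$ is symmetric and subadditive. The bumps at scale $k$ will have height $a_k$ and be supported on translates of $U_k$. Regularity gives
$$a_j\le2^{-(j-k)/2}a_k\qquad(j\ge k\text{ in }J). \tag{13}$$
Put $\rho(h)^2=\sum_{k\in J}a_k^2p_k(h)^2$. Exchanging the sums and using Lemma 3.1(b), we get
$$\rho(h)^2\le64\sum_{\chi\in\Lambda}|1-\chi(h)|^2\sum_{k:\,4^{k+1}\ge\lambda(\chi)}16^{-k}\le CA|h|^2. \tag{14}$$

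**Lemma 3.3.** *Let $k\in J$.*

*(a) For $\chi\in S_k$ and $h\in G$, we have $|\theta_\chi(h)|\le\frac\pi8p_k(h)$.*

*(b) If $j<k$ is in $J$, then $|\theta_\chi(h)|\le2^{j-k}$ for $\chi\in S_{j+1}$ and $h\in U_k$. Moreover, $U_k\subseteq U_j$.*

*(c) We have $\mu(p_k\le2)\le1.1/n_k$ and $\mu(p_k\le1/2)\ge c/n_k$.*

*(d) The vectors $(\theta_\chi(h))_{\chi\in S_k}$, for $h\in U_k$, span a space of dimension at most 64.*

*Proof.* (a) For $\psi\in S_k$, we have $|1-\chi|\le|1-\psi|+|1-\psi\chi|$, and both $\psi$ and $\psi\chi$ lie in $S_{k+1}$. Taking the $\ell^2$ norm over $\psi\in S_k$ gives $|1-\chi(h)|\le p_k(h)/4$.

(b) We have $\chi^i\in S_k$ for $1\le i\le2^{k-j-1}$, so (a) and (F1) give the first claim. Since $n_{j+1}\le8n_j$ and $k-j\ge5$, it follows that $p_j(h)\le8\sqrt8\cdot2^{j-k}\le1$.

(c) The function $\sum_{\chi\in S_{k+1}}\chi$ is real and has squared $L^2$ norm $n_{k+1}$. On $\{p_k\le2\}$ it is at least $\frac{31}{32}n_{k+1}$. Chebyshev's inequality gives the first bound.

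For the second, let $T_i=\{\chi:\sqrt{\lambda(\chi)}\le i2^{k+1}\}$. Regularity gives $|T_{2^{19}}|\le8^{20}n_k\le8^{20}|T_1|$. Since $(1+2^{-13})^{2^{19}-1}>8^{20}$, some $1\le i<2^{19}$ satisfies $|T_{i+1}|\le(1+2^{-13})|T_i|$.

The function $F=|T_i|^{-1}|\sum_{\psi\in T_i}\psi|^2$ is a probability density bounded by $8^{20}n_k$. For $\chi\in S_{k+1}$ we have $\chi T_i\subseteq T_{i+1}$, so
$$\int|1-\chi|^2F\,d\mu=\frac{|T_i\,\triangle\,\chi T_i|}{|T_i|}\le2^{-12}.$$
Thus $\int p_k^2F\,d\mu\le1/8$. By Markov's inequality, $F\,d\mu$ gives mass at least $1/2$ to $\{p_k\le1/2\}$. The bound on $F$ now gives the claim.

(d) Let $W$ be the span and $D$ its dimension. The coordinate functionals $e_\chi$, for $\chi\in S_k$, span the dual of $W$. By (F2), there are $\chi_1,\dots,\chi_D\in S_k$ such that every $e_\psi$ has coordinates in $[-1,1]$ in the basis $e_{\chi_1},\dots,e_{\chi_D}$.

We claim that the sets $\chi_i^3S_k\subseteq S_{k+2}$ are disjoint. Suppose that $\psi\chi_i^3=\psi'\chi_j^3$ with $i\ne j$ and $\psi,\psi'\in S_k$. For $h\in U_k$, the number
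$$\theta_\psi(h)+3\theta_{\chi_i}(h)-\theta_{\psi'}(h)-3\theta_{\chi_j}(h)$$
lies in $2\pi\mathbb Z$. By (a) its modulus is at most $\pi$, so it is zero. Hence $e_\psi-e_{\psi'}=3e_{\chi_j}-3e_{\chi_i}$. This is impossible, because the left side has coordinates in $[-2,2]$.

It follows that $Dn_k\le n_{k+2}\le64n_k$. ∎

### 3.3. Sums of bumps

For $k\in J$, choose a maximal set $Z_k\subseteq G$ with $p_k(z-z')>2$ for distinct $z,z'\in Z_k$. The sets $z+U_k$ are disjoint, and the sets $z+\{p_k\le2\}$ cover $G$. By Lemma 3.3(c),
$$n_k/2\le|Z_k|\le1/\mu(U_k)\le Cn_k. \tag{15}$$
Put $\varphi_{k,z}(x)=(1-p_k(x-z)^2)_+^2$. A *layer at scale $k$* is a function
$$v_k=\sum_{z\in Z_k}\varepsilon_{k,z}\varphi_{k,z},\qquad\varepsilon_{k,z}\in\{-1,0,1\}.$$
Note that $|v_k|\le1$. The next two lemmas hold for every choice of coefficients, so the coefficients may later depend on the sample.

**Lemma 3.4.** *Let $v_j$ be a layer at scale $j\in J$. Then*
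$$|\partial_hv_j(x)|\le Cp_j(h)\qquad(x,h\in G). \tag{16}$$
*For each $x$, there is also a linear functional $L_{j,x}$ on $\mathbb R^{S_{j+1}}$ such that, for all $k>j$ in $J$ and all $h,y\in U_k$,*
$$\big|\partial_hv_j(x+y)-L_{j,x}(\theta(h))\big|\le C2^{j-k}p_j(h). \tag{17}$$
*Here $\theta(h)$ is the vector with coordinates $\theta_\chi(h)$.*

*Proof.* Regard $\mathbb C^{S_{j+1}}$ as a real Hilbert space with $\|u\|^2=\frac{64}{n_j}\sum_\chi|u_\chi|^2$. By regularity, $\|u\|\le23\|u\|_\infty$. The map $E(x)=(\chi(x))_\chi$ satisfies $\|E(x)-E(x')\|=p_j(x-x')$. We have $v_j=\Theta\circ E$, where
$$\Theta(u)=\sum_z\varepsilon_{j,z}\big(1-\|u-E(z)\|^2\big)_+^2.$$
The summands have disjoint supports. Each has a gradient that is bounded by 4 and is 8-Lipschitz. So $\nabla\Theta$ is bounded by 4 and is 16-Lipschitz. This gives (16).

For $t\in\mathbb R^{S_{j+1}}$, put $g(t)=\Theta(e^{it})$, with operations taken coordinatewise. Its derivative is $Dg(t)[s]=\langle\nabla\Theta(e^{it}),is\,e^{it}\rangle$. Therefore
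$$|Dg(t)[s]-Dg(t')[s]|\le C\|t-t'\|_\infty\|s\|.$$
Take $L_{j,x}=Dg(\theta(x))$, and write
$$\partial_hv_j(x+y)=\int_0^1Dg\big(\theta(x)+\theta(y)+\tau\theta(h)\big)[\theta(h)]\,d\tau.$$
Lemma 3.3(b) gives $\|\theta(y)+\tau\theta(h)\|_\infty\le2^{j-k+1}$. Since $\|\theta(h)\|\le\frac\pi2p_j(h)$, we obtain (17). ∎

Given layers at the scales below $k\in J$, put
$$f_k=\sum_{j\in J,\ j<k}a_jv_j.$$
We measure the steepness of $f_k$ near $z\in Z_k$ by
$$M_k(z)=\sup\Big\{\frac{|\partial_hf_k(x)|}{\rho(h)}:x\in z+U_k,\ h\in U_k,\ \rho(h)>0\Big\},$$
where an empty supremum is zero.

**Lemma 3.5.** *For any choice of layers, $\sum_{z\in Z_k}M_k(z)^2\le Cn_k$.*

*Proof.* We first treat one direction $h\in U_k$. Let $i<j<k$ be in $J$, so that $h\in U_j$.

The function $\partial_h\varphi_{j,z}$ has mean zero and is supported in $(z+U_j)\cup(z+U_j-h)$. By (16), its $L^1$ norm is at most $Cp_j(h)\mu(U_j)$.

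By (17), a shift by an element of $U_j$ changes $\partial_hv_i$ by at most $C2^{i-j}p_i(h)$. Every point of the support above is reached from $z$ by at most two such shifts. Subtracting the constant $\partial_hv_i(z)$ in the term indexed by $z$, and summing with (15), we get
$$\Big|\int\partial_hv_i\,\partial_hv_j\,d\mu\Big|\le C2^{i-j}p_i(h)p_j(h).$$
The same bound holds for $i=j$ by (16). Hence
$$\|\partial_hf_k\|_2^2\le C\sum_{i,j\in J}2^{-|i-j|}a_ip_i(h)\,a_jp_j(h)\le C\rho(h)^2. \tag{18}$$

We now pass to all directions at once. Summing (17) over $j<k$ gives a linear functional $L_z$ on $\mathbb R^{S_k}$ with
$$|\partial_hf_k(x)-L_z(\theta(h))|\le C\rho(h)\qquad(x\in z+U_k,\ h\in U_k). \tag{19}$$

Consider the vectors $\theta(h)/\rho(h)\in\mathbb R^{S_k}$, for $h\in U_k$ with $\rho(h)>0$. They form a bounded set by Lemma 3.3(a), since $\rho\ge a_kp_k$. By Lemma 3.3(d) and (F2), there are $h_1,\dots,h_D\in U_k$, with $D\le64$, such that each of these vectors is a combination of the $\theta(h_i)/\rho(h_i)$ with coefficients in $[-2,2]$. The $h_i$ do not depend on $z$. Using (19) twice, we find that for every $x\in z+U_k$,
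$$M_k(z)\le C+2\sum_{i=1}^D\frac{|L_z(\theta(h_i))|}{\rho(h_i)}\le C+2\sum_{i=1}^D\frac{|\partial_{h_i}f_k(x)|}{\rho(h_i)}.$$
Square this, integrate over $x\in z+U_k$, and sum over $z$. By (18), we obtain $\mu(U_k)\sum_zM_k(z)^2\le C$. The lemma follows from (15). ∎

*Proof of (3).* By Lemma 2.1, (8) and (10), it remains to prove (11). Put
$$\Delta_{k,z}=\int\varphi_{k,z}\,d(\mu_N-\mu),$$
and let $T\ge1$ be a constant chosen below. Going through $J$ in increasing order, define
$$\varepsilon_{k,z}=\operatorname{sign}(\Delta_{k,z})\,\mathbb I\big(M_k(z)\le T\big).$$
This is well defined because $M_k$ depends only on the earlier layers. Let $f=\sum_{k\in J}a_kv_k$.

*The Lipschitz constant of $f$.* Fix $x,h\in G$. By Lemma 3.3(b), the set $J'=\{k\in J:h\in U_k\}$ is an initial segment of $J$.

If $J'\ne J$, let $k_0$ be the first index outside $J'$. Then $p_{k_0}(h)>1$, and (13) gives
$$\sum_{k\in J\setminus J'}a_k|\partial_hv_k(x)|\le Ca_{k_0}\le C\rho(h).$$

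Next let $k$ be the largest index in $J'$ with $\partial_hv_k(x)\ne0$. If there is none, then $J'$ contributes nothing. Otherwise, one of $x$ and $x+h$ lies in a set $z+U_k$ with $M_k(z)\le T$. Since $U_k$ and $\rho$ are symmetric, in either case $|\partial_hf_k(x)|\le T\rho(h)$. By (16),
$$\Big|\sum_{j\in J'}a_j\partial_hv_j(x)\Big|=|\partial_hf_k(x)+a_k\partial_hv_k(x)|\le(T+C)\rho(h).$$
Together with (14), these bounds show that $f$ is $CT\sqrt A$-Lipschitz.

*The integral of $f$.* By Lemma 3.5, at most $Cn_k/T^2$ points of $Z_k$ have $M_k(z)>T$. By (7) and Cauchy–Schwarz, every sample therefore satisfies
$$CT\sqrt A\;\mathsf W_1(\mu_N,\mu)\ge\sum_{k\in J}a_k\Bigg(\sum_z|\Delta_{k,z}|-\frac{C\sqrt{n_k}}T\Big(\sum_z\Delta_{k,z}^2\Big)^{1/2}\Bigg). \tag{20}$$

Let $s^2$ be the variance of $\varphi_{k,z}(X_1)$. Since $n_k\ge2$, Lemma 3.3(c) gives $\mu(U_k)\le0.55$ and
$$\mu(U_k)\ge s^2\ge(1-\mu(U_k))\int\varphi_{k,z}^2\,d\mu\ge c/n_k.$$
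In particular, $Ns^2\ge c$, because $n_k\le8N$. By 4-wise independence,
$$\mathbb E(N\Delta_{k,z})^2=Ns^2,\qquad\mathbb E(N\Delta_{k,z})^4\le Ns^2+3N^2s^4\le CN^2s^4.$$
Now (F3) and (15) give
$$\mathbb E\sum_z|\Delta_{k,z}|\ge c\sqrt{n_k/N},\qquad\mathbb E\sum_z\Delta_{k,z}^2\le1/N.$$

Choose $T$ to be a large universal constant and take expectations in (20). By (12),
$$C\sqrt A\,w_N\ge\frac c{\sqrt N}\sum_{k\in J}a_k\sqrt{n_k}=\frac c{\sqrt N}\sum_{k\in J}4^{-k}n_k\ge\frac{cA}{\sqrt N}.$$
This is (11). ∎

## 4. For the Boolean cube

The idea is to put all of the fluctuation on one parity class of the cube.

*Proof of (6).* Take $\kappa$ to be the point mass at the identity and $\lambda(\chi_S)=4|S|/n$ in (2). As in [Fen25, Lemma 3.1], the estimate $\sum_{i\ge1}\frac1i\binom ni\sim2^{n+1}/n$ gives $\limsup_n\sqrt\ell\,\Phi_N\le\sqrt2/2$. By Lemma 2.1, it remains to construct the points.

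Start with a random multiset of $N$ vertices, with multiplicities $(N_x)$. List it in uniformly random order, and translate all its points by one independent uniform element. The resulting points are uniform. They are pairwise independent provided that
$$\mathbb E\Big(\sum_xN_x\chi(x)\Big)^2=N\qquad\text{for all }\chi\ne1. \tag{21}$$
Indeed, for $i\ne j$, the translation gives $\mathbb E[\chi(X_i)\psi(X_j)]=0$ when $\chi\ne\psi$. Exchangeability and (21) give the same when $\chi=\psi\ne1$.

We may assume $n,\ell\ge2$. Put $m=2^{n-1}$ and $s=\lfloor\sqrt{2\ell(1-1/m)}\rfloor$, so that $s\le\ell$. Call $x$ even if $\prod_ix_i=1$. Let $(\eta_x)$ be a uniformly random sign vector on the $m$ even vertices with $\sum\eta_x=0$. We use three multisets:

1. $N_x=\ell+s\eta_x$ on even vertices, and $N_x=\ell$ on odd vertices.
2. All $N$ points lie at one vertex.
3. $N_x=2\ell$ on even vertices, and $N_x=0$ on odd vertices.

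Put $Q=s^2m^2/(m-1)$, so that $Q\le N$. Since $\mathbb E[\eta_x\eta_y]=-1/(m-1)$ for $x\ne y$, the left side of (21) takes the following values.

| Multiset | $\chi=\chi_{[n]}$ | Any other $\chi\ne1$ |
|---|---|---|
| 1 | $0$ | $Q$ |
| 2 | $N^2$ | $N^2$ |
| 3 | $N^2$ | $0$ |

Let $u=(N-(1-1/N)Q)/N^2$, which lies in $[0,1/N]$. Choosing the three multisets with probabilities $1-1/N$, $u$ and $1/N-u$ gives (21).

For the first multiset, consider the function equal to $\eta_x$ on even vertices and to $0$ on odd vertices. It is 1-Lipschitz, so (7) gives $\mathsf W_1\ge sm/N=s/(2\ell)$. Translation does not change this distance. Hence
$$\sqrt\ell\,w_N\ge\Big(1-\frac1N\Big)\frac s{2\sqrt\ell}\longrightarrow\frac{\sqrt2}2.\qquad∎$$

The same construction with $s=0$ gives $w_N\le n/N=o(\Phi_N)$. So pairwise independence is not enough for the lower bound in (3).

## 5. Consequences for the matching problem

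In this section the points are 4-wise independent. We keep $r$, $\beta$, $\Lambda$, $\lambda$ and $A$ from Section 3, and we no longer assume $A>C_0Nr^2$.

### 5.1. Absolutely convergent Fourier series

**Lemma 5.1.** *Suppose that $f\in L^2(\mu)$ satisfies $\|\partial_hf\|_2\le|h|$ for all $h$. If $S\subseteq\Gamma^*$ and $|S|\le N$, then*
$$\sum_{\chi\in S}|\hat f(\chi)|\le\sqrt N\,\Phi_N\le C\sqrt N\,w_N.$$

*Proof.* Fix $\kappa$ and an admissible weight $\lambda'$. By (9),
$$\sum_S|\hat f\hat\kappa|\le\Big(\sum_{\Gamma^*}|\hat\kappa|^2/\lambda'\Big)^{1/2}.$$
By Cauchy–Schwarz and Parseval's identity,
$$\sum_S|\hat f|\,|1-\hat\kappa|\le\sqrt N\,\Big\|\int\partial_hf\,d\kappa(h)\Big\|_2\le\sqrt N\int|h|\,d\kappa.$$
Add these bounds, take the infimum, and use (3). ∎

*Proof of (4).* The lower bound follows from (8) and Lemma 5.1.

For the upper bound, smooth with $\kappa=\beta*\beta$, at a cost of at most $2r$. Put $g_\chi=\sqrt N|\hat\mu_N(\chi)|$. By 4-wise independence, $\mathbb Eg_\chi^4\le3$ for $\chi\ne1$.

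Let $f$ be 1-Lipschitz. Since $0\le\hat\beta^2\le1$ and $\sum\hat\beta^2\le2N$, we have $\sum_{\Gamma^*}\hat\beta^2|\hat f|\le2B_N$. For $T>0$, the inequality $g_\chi\le T+g_\chi^2/T$ and (9) give
$$\sqrt N\int f\,d(\mu_N*\kappa-\mu)\le\sum_{\Gamma^*}\hat\beta^2|\hat f|g_\chi\le2TB_N+\frac1T\Big(3\sum_{\Gamma^*}\frac{\hat\beta^4g_\chi^4}{\lambda}\Big)^{1/2}.$$
Take the supremum over $f$ and then the expectation. By (10),
$$w_N\le2r+\frac{2TB_N}{\sqrt N}+\frac3T\sqrt{A/N+2r^2}.$$
By (8) and (11), the last term is at most $w_N/2$ when $T$ is a large universal constant. ∎

*Proof of Corollary 1.2.* Put $B_\infty=\sup_NB_N$. By (4), the first claim follows once we show $\sqrt N\,r_N\le CB_\infty$.

Assume $r=r_N>0$. Let $Z$ be a maximal set with mutual distances at least $r$. The open balls of radius $r$ around $Z$ cover $G$, so $|Z|\ge2N$. Put $\tau(x)=(r/2-|x|)_+$ and
$$f=\sum_{z\in Z}\eta_z\tau(\cdot-z),$$
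with independent uniform signs $\eta_z$. This function is 1-Lipschitz, and (F3) gives $\mathbb E|\hat f(\chi)|\ge\sqrt{|Z|/3}\,|\hat\tau(\chi)|$. Also,
$$\sum_{\Gamma^*}|\hat\tau|\ge\tau(0)-\int\tau\,d\mu\ge r/4,$$
by Fourier inversion when the sum is finite. Thus $B_\infty\ge c\sqrt N\,r$.

By the uniform boundedness principle on the space of Lipschitz functions vanishing at $0$, we have $B_\infty<\infty$ exactly when $\sum|\hat f|<\infty$ for every Lipschitz $f$. ∎

### 5.2. A lower bound from volumes

*Proof of (5).* Write $V(t)=\mu(|x|\le t)$ and $u(t)=t^2/V(t)$. Fix $t_0\in2^{\mathbb Z}$ with $t_0\ge32r$. Let $\mathcal T$ be the finite set of $t\in2^{\mathbb Z}$ with $t\ge t_0$ and $V(t)<1/2$.

Suppose first that $t\in\mathcal T$ satisfies $V(t)\le8V(t/2)$. The function $\tau(x)=(1-|x|/t)_+$ has $\|\partial_h\tau\|_2^2\le2V(t)|h|^2/t^2$. Therefore
$$\sum_{\Gamma^*}\lambda|\hat\tau|^2\le\frac{6V(t)}{t^2},\qquad\sum_{\Gamma^*}|\hat\tau|^2\ge(1-V(t))\int\tau^2\,d\mu\ge\frac{V(t)}{64}.$$
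Since $|\hat\tau|\le V(t)$, at least $1/(128V(t))$ nontrivial characters satisfy $\lambda(\chi)\le(32/t)^2$. They all lie in $\Lambda$ by Lemma 3.1(c). The sum of $u(t)$ over these $t$ is thus at most
$$128\sum_{\chi\in\Lambda}\ \sum_{t\in2^{\mathbb Z}:\ t^2\le1024/\lambda(\chi)}t^2\le CA.$$

Every other $t\in\mathcal T$ has $u(t)\le u(t/2)/2$, with $t/2\in\mathcal T\cup\{t_0/2\}$. Since $V(t_0/2)\ge1/(2N)$, we conclude that
$$\sum_{t\in\mathcal T}u(t)\le CA+u(t_0/2)\le CA+Nt_0^2.$$

If $r_j>t_0$, choose $t\in2^{\mathbb Z}$ with $t<r_j\le2t$. Then $t\in\mathcal T$ and $j<1/(2V(t))$. Hence
$$\sum_{j\le N}r_j^2\le Nt_0^2+2\sum_{t\in\mathcal T}u(t)\le C(A+Nt_0^2).$$
Take the infimum over $t_0$, and use (8) and (11). ∎

### 5.3. Three groups with comparable volumes

Let $\mathbb T=\mathbb R/\mathbb Z$ with its usual metric. Let $K=\{-1,1\}^{\mathbb N}$, where two points are at distance $2^{-i}$ if they first differ in coordinate $i\ge1$. For $q\in\{0,1,2\}$, equip $G_q=\mathbb T^q\times K^{2-q}$ with the maximum metric. In all three groups, $\mu(|x|\le t)\asymp t^2$ for $t\le1/2$.

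**Corollary 5.2.** *For independent samples on $G_q$, as $N\to\infty$,*
$$w_N\asymp\frac{(\log N)^{1-q/4}}{\sqrt N}.$$

The case $q=2$ is the AKT theorem, and $q=1$ has the exponent $3/4$ of Leighton and Shor [LS89]. With Theorem 1.1, all three lower bounds reduce to an $L^2$ computation.

*Proof.* Let $L=\lceil\log_2N\rceil$. Assign frequency $|k|$ to $e^{2\pi ikx}$, frequency $2^{\max S}$ to a nontrivial character $\chi_S$ of $K$, and frequency $0$ to the trivial character. Each factor has at most $1+2t$ characters of frequency at most $t$.

For the upper bound, smooth by the Fejér kernel of degree $2^L$ on each circle, and by resampling the coordinates after the $L$-th on each copy of $K$. This costs $O(L/N)$ and removes all frequencies above $2^L$.

On each circle, let $\pi$ have mass $4^{L+1}/2$ at the point $2^{-L-1}$. On each copy of $K$, let it have mass $4^i/(2L)$ at the $i$-th coordinate flip, for $i\le L$. The resulting weight is admissible. On a surviving character with frequencies $\xi_1,\xi_2$, it is at least $\max_i(\xi_i/\gamma_i)^2$, where $\gamma_i=1$ for a circle and $\gamma_i=\sqrt L$ for $K$.

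At most $4\gamma_1\gamma_2t^2+4\sqrt L\,t$ nontrivial characters have $\max_i\xi_i/\gamma_i\le t$. Summing over dyadic $t$ between $L^{-1/2}$ and $2^L$ bounds the sum in (2) by $CL\gamma_1\gamma_2=CL^{2-q/2}$, as required.

For the lower bound, consider the integers $j$ with $\sqrt L\le2^j\le N^{1/3}$. Let $P_j$ consist of the characters with frequency $2^j$ on each copy of $K$ and frequency in $[2^j/\sqrt L,\,2^{j+1}/\sqrt L)$ on each circle. These sets are disjoint and satisfy $|P_j|\asymp4^jL^{-q/2}$. For large $N$, their union has at most $N$ elements. Put
$$f=\sum_j2^{-j}|P_j|^{-1/2}\sum_{\chi\in P_j}\chi.$$
For $h$ in a circle factor, $\|\partial_hf\|_2^2\le C\sum_j|h|^2/L\le C|h|^2$. For $h$ in a copy of $K$, $\|\partial_hf\|_2^2\le4\sum_{2^{-j}\le|h|}4^{-j}\le C|h|^2$. The triangle inequality extends the bound to all $h$.

Since $\sum|\hat f|=\sum_j2^{-j}|P_j|^{1/2}\asymp L^{1-q/4}$, Lemma 5.1 finishes the proof. ∎

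## 6. Conclusion

For independent Haar samples on a compact abelian group with an invariant metric, optimized smoothing followed by one application of Cauchy–Schwarz gives the correct order of the expected Wasserstein-1 distance. This order is determined by one volume radius and the Fourier coefficients of Lipschitz functions.

The constant $c$ in (3) is very small, and Theorem 1.1 does not refine the lower-order terms that [Fen25] obtains for the Hamming distance. Our proof uses the group structure of the characters in Lemma 3.3. We leave open whether the analogous statement holds for nonabelian compact groups.
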